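# Undecidability of Reaching an Organised State in a SOM with a Finite Number of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one dimensional SOM is constructed, with a neighbourhood of width one, a constant gain close to one and a fixed finite set of rational inputs, for which no algorithm can decide from the initial weights whether an organised configuration is reached with positive probability. The neighbourhood can be taken to be the classical step function or strictly decreasing. Each Turing machine corresponds to an open set of initial weights from which the map can organise if and only if the machine halts. Hence for finite input sets no computable condition is in general both necessary and sufficient for organisation to be possible.

## 1. Introduction

Kohonen's Self-Organising Map (SOM) [11] adapts an array of neurons so that neighbouring neurons come to respond to neighbouring inputs. A basic aim of its theory is to find the conditions under which this happens. In applications the inputs come from a finite data set, and it is shown here that in this setting there is a limit to what any such theory can achieve, even in one dimension.

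Consider $N$ neurons with real weights $\mathbf X=(x_1,\ldots,x_N)$ and independent inputs $\omega(t)$ with distribution $F$. The *winner* $v(t)$ is a neuron whose weight is nearest to $\omega(t)$, and the update is

$$x_i(t+1)=x_i(t)+\alpha h(|i-v(t)|)\,(\omega(t)-x_i(t)). \tag{1}$$

Here $0<\alpha<1$ is the gain. The neighbourhood $h$ is non-increasing, with $h(0)=1$, and is positive exactly up to the width $W$. The organised configurations form the absorbing set

$$D=\{\mathbf X:x_1<\cdots<x_N\}\cup\{\mathbf X:x_1>\cdots>x_N\}. \tag{2}$$

Let $\tau_D$ be the first entry time into $D$, and $\pi_{\mathbf X(0)}$ the law of the process started at $\mathbf X(0)$.

Cottrell and Fort [4] proved that $\tau_D$ is almost surely finite for uniform $F$ and $W=1$. Their result was extended to wide classes of continuous distributions and neighbourhoods in [3], [10], [7] and [14]; see [5] for a survey. Flanagan [8], [9] treated a finite support $S_M$ of $M$ points. He showed that a strictly decreasing neighbourhood gives almost sure organisation if $S_M$ contains $n$ nested levels of well separated clusters and $N\le nW$. He also gave an example, with two inputs and seven neurons, in which $D$ cannot be reached at all.

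These proofs of organisation work by exhibiting a finite sequence of inputs which leads to $D$. For a finite support, such a sequence exists exactly when

$$\pi_{\mathbf X(0)}(\tau_D<\infty)>0. \tag{3}$$

A complete analysis of the finite case should at least say when (3) holds. In what follows (3) is shown to be undecidable for one fixed SOM with $W=1$, a gain close to one and a specially constructed support. Only the initial weights vary.

Undecidability is known for recurrent neural networks [15] and for some learning dynamics in games [1], but to the author's knowledge not for the SOM. The proof starts from Post's correspondence problem [12] and stores words as digits by means of contracting affine maps, an idea found in [6]; see also [2]. The use of long repetitions of an input to move neurons is taken from the ordering proofs above. Two difficulties are particular to the SOM. The inputs arrive in an arbitrary order, so the weights themselves must enforce the order of the computation. In addition, the whole chain must be able to organise when the computation succeeds, and only then.

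## 2. The Support of F and the Initial Weights

Fix an integer $s\ge1$. For a small rational $\lambda>0$ put

$$W=1,\qquad \alpha=1-\lambda^s,\qquad h(1)=\frac{1-\lambda}{1-\lambda^s}. \tag{4}$$

For $s=1$ this is the step neighbourhood, and for $s\ge2$ it is strictly decreasing. With

$$f_\omega(x)=\omega+\lambda(x-\omega),$$

a step applies $f_\omega$ once to each neighbour of the winner and $s$ times to the winner.

The plan is as follows. Neurons 2, 3 and 4, called *registers*, store words in their small displacements from known positions. A programme prescribes the order of the inputs. Some inputs, called *sites*, can be won by a register only if it lands very close to them, which requires the programme to have been followed. The last four neurons hold a defect which can be removed only after the final site has been reached.

### 2.1 A problem on words

Put $K=2s+4$, and write $|U|$ for the length of a word $U$.

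**Lemma 1** *There are finitely many pairs $(U_k,V_k)$ of non-empty words over an alphabet $\Sigma$, with*

$$|V_k|\ge2,\qquad K(|V_k|-|U_k|)\le |V_k|-1, \tag{5}$$

*which have the following property. From any Turing machine one can compute a word $w$ such that the machine halts if and only if, for some $k_1,\ldots,k_r$,*

$$wU_{k_1}\cdots U_{k_r}=V_{k_1}\cdots V_{k_r}. \tag{6}$$

*Proof.* This is the usual reduction with some padding. Post's construction [13], applied to a universal machine, gives a word $w_f$ and finitely many rewriting rules, each side of which contains exactly one state letter. A given machine halts if and only if a word $w_0$, computable from it, can be rewritten to $w_f$.

Add new letters $\sharp$ and $\diamond$, and put $w=w_0\sharp$. Take the pair $(Y,X)$ for each rule $X\to Y$, the pair $(\gamma,\gamma)$ for each letter $\gamma\ne\diamond$, and the pair $(\diamond,w_f\sharp\diamond)$. A derivation $w_0,w_1,\ldots,w_f$ gives a solution of (6) with both sides equal to $w_0\sharp w_1\sharp\cdots w_f\sharp\diamond$.

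Conversely, counting the letters $\sharp$ shows that a solution uses the last pair. Cutting at the first $\diamond$ gives

$$w_0\sharp Y_0\sharp\cdots\sharp Y_j=X_0\sharp\cdots\sharp X_jw_f\sharp,$$

where each $X_i$ rewrites to $Y_i$. Thus $Y_j$ is empty, hence so is $X_j$, and comparing the other blocks gives a derivation of $w_f$ from $w_0$.

Finally replace each letter by at least two copies of itself, using many copies for the state letters and many more for $\diamond$. With the same number for all state letters this gives (5). The substitution is injective, so it preserves (6). ∎

Identify $\Sigma$ with $\{1,\ldots,|\Sigma|\}$, put $\beta=\lambda^K$, and define the value of a word by $[\gamma_1\cdots\gamma_j]=\sum_i\gamma_i\beta^{j-i}$. Then $[XY]=\beta^{|Y|}[X]+[Y]$. If $|\Sigma|\beta/(1-\beta)<1/2$, comparison of the most significant digits that differ gives

$$|[X]-[Y]|>\tfrac12\,\beta^{\min(|X|,|Y|)}\qquad\text{for }X\ne Y. \tag{7}$$

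### 2.2 The programme

Form a directed graph with a start node $o$. For each pair $(U_k,V_k)$ attach a cycle through $o$ with $2m$ edges, where $m=|V_k|$. Edges $2i-1$ and $2i$ of this cycle both carry the integer $n_i$, where

$$n_1=m-1+K(|U_k|-m),\qquad n_m=1,\qquad n_i=0\ \text{ otherwise}. \tag{8}$$

By (5), $n_1\ge0$. Attach also a path of two *test edges*, each carrying the integer 1, from $o$ to a final node $z_*$. Write $n_e$ for the integer on an edge $e$. Put $\sigma_z=-1$ if the node $z$ is at even distance from $o$, and $\sigma_z=1$ otherwise.

Each node $z$ has two sites $a_z,b_z$. An edge $e=(z,z')$ prescribes the following steps, where $\sigma=\sigma_z$.

| input | $b_z$ | $p_e$ | $q_e$, $n_e$ times | $m_e$, on test edges only | $a_z$ | $l_e$ |
|---|---|---|---|---|---|---|
| winner | $3$ | $3-\sigma$ | $3-2\sigma$ | $3-\sigma$ | $3+\sigma$ | $3+2\sigma$ |

At $z_*$ only the first step is prescribed, and the site $g=a_{z_*}$ is the *goal*. The *owner* of $b_z$ is neuron 3, and that of $a_z$ is neuron $3+\sigma_z$. The inputs $p_e,q_e,m_e,l_e$ are called *free*. Call an edge *linked* if it is a test edge or has $n_e=0$. No edge into $o$ is linked, so the linked edges form a forest.

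### 2.3 Positions of the inputs

The sites will satisfy $a_z=\lambda A_z+O(\lambda^2)$ and $b_z=\lambda B_z+O(\lambda^2)$, and $A_z,B_z$ are called their *coordinates*. A free input $\omega$ will be within $O(\lambda)$ of a number $\bar\omega$, its *location*. Coordinates and locations do not depend on $\lambda$.

Choose rationals $A_z,B_z,L_z$ within $1/100$ of the values below, and for each test edge a rational $\Delta_e$ within $1/100$ of 1.

| node $z$ | $A_z$ | $B_z$ | $L_z$ |
|---|---|---|---|
| $\sigma_z=-1$, entered by a linked edge | $-3$ | $0$ | $10$ |
| $\sigma_z=-1$, otherwise | $-3$ | $1$ | $10$ |
| $\sigma_z=1$, entered by a linked edge | $3$ | $0$ | $-10$ |
| $\sigma_z=1$, otherwise | $4$ | $0$ | $-10$ |

For a linked edge $(z,z')$ it is required that

$$2B_{z'}=A_z+A_{z'}. \tag{9}$$

This determines $B_{z'}$, and the remaining parameters are independent. For $e=(z,z')$ put $\bar l_e=L_{z'}$ and

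$$\begin{aligned}
&\bar p_e=B_{z'}-A_z,\quad \bar q_e=A_{z'}-B_{z'}&&\text{if $e$ is not a test edge},\\
&\bar m_e=B_{z'}-A_z,\quad \bar p_e=\bar m_e+\sigma\Delta_e,\quad \bar q_e=\bar m_e-\sigma\Delta_e&&\text{if $e$ is a test edge}.
\end{aligned}$$

There is no input $q_e$ when $n_e=0$. Thus $\bar l_e\approx10\sigma$, $\bar q_e\approx-4\sigma$ and $\bar m_e\approx-3\sigma$, while $\bar p_e\approx-2\sigma$ on test edges and $\bar p_e\approx-3\sigma$ on the others.

**Lemma 2** *The parameters can be chosen so that:*

*a) Different free inputs have different locations, except that the $q_e$ of the edges into $o$ share one location, as do the $l_e$ of these edges.*

*b) Let $\gamma'$ be the coordinate of a site, and $\gamma$ the coordinate of a site or one of the numbers $B_z+L_z$. If $\gamma-\gamma'=0$, both are the coordinate of the same site. If $\gamma-\gamma'$ is a location, then $(\gamma',\gamma)$ is $(B_z,A_z)$, or $(B_z,B_z+L_z)$, or $(A_z,B_{z'})$ for an edge $(z,z')$.*

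*Proof.* Finitely many different linear forms take different values at a suitable rational point. It is therefore enough to prove the statements for linear forms in the independent parameters. Forms containing an $L_z$ or a $\Delta_e$ are identified by that parameter and its sign, and for them the statements are immediate. Different sites have different coordinates as forms.

The other cases lead to an identity $\gamma_1+\gamma_2=\gamma_3+\gamma_4$ between coordinates of sites. Twice a coordinate is either twice a parameter or $A_z+A_{z'}$ for a linked edge. Since the linked edges contain no cycle of length three or four, the only non-trivial identity is (9). It equates the differences belonging to $(A_z,B_{z'})$ and $(B_{z'},A_{z'})$. Both pairs are allowed in b), and for a linked edge the second does not define a separate input. ∎

The exact positions are defined together with a *base vector* $\mathbf y(z)=(y_2,y_3,y_4)$ of register values at each node. Put $\mathbf y(o)=(A_o-B_o,\lambda B_o,L_o)$. Once $\mathbf y(z)$ is known, put

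$$b_z=y_3(z),\qquad a_z=f_{b_z}(y_{3+\sigma}(z)).$$

On an edge $e=(z,z')$ with $z'\ne o$, let $p_e,q_e,l_e$ equal their locations. Apply the prescribed steps to $\mathbf y(z)$, taking for $m_e$ the midpoint of registers 3 and $3-\sigma$ at that moment, and call the result $\mathbf y(z')$. Induction, with (9) on linked edges, gives

$$y_3(z)=\lambda B_z+O(\lambda^2),\quad y_{3+\sigma}(z)=A_z-B_z+O(\lambda),\quad y_{3-\sigma}(z)=L_z+O(\lambda).$$

On an edge into $o$, choose $p_e$, then $q_e$, then $l_e$, so that registers 3, 2 and 4 respectively return exactly to $\mathbf y(o)$. Each choice solves one linear equation, and the solution is within $O(\lambda)$ of the stated location.

This gives a finite directed graph for each register. Its vertices, the *base points*, are the successive values of the register in the programme, with edges meeting at $z$ sharing $\mathbf y(z)$. Each application of $f_\omega$ is an *arc* labelled $\omega$. When a register wins the site at which it rests, the arc is a loop. The base points near 0 are the sites and the points $f_{b_z}(y_{3-\sigma}(z))=\lambda(B_z+L_z)+O(\lambda^2)$. Every other base point is within $O(\lambda)$ of a location. By Lemma 2a), the inputs with that location are exactly the labels of the arcs into it.

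### 2.4 Storing the words

Let $H$ exceed the number of arcs, including loops, traversed by any register along four consecutive edges. Put

$$\rho'=\lambda^2(\lambda/2)^H,\qquad \rho=\lambda^s\rho'. \tag{10}$$

Write $\delta_i$ for the displacement of register $i$ from its base point. An edge which is not a test edge multiplies $\delta_3$ and $\delta_{3+\sigma}$ by $\lambda^{s+2}$, and $\delta_{3-\sigma}$ by $\lambda^{s+1+n_e}$. By (8), cycle $k$ therefore multiplies $\delta_3$ by $\beta^{|V_k|}$, and $\delta_2,\delta_4$ by $\beta^{|U_k|}$.

Let $\varepsilon>0$ be rational. On the last edge of cycle $k$, shift $p_e$, $q_e$ and $l_e$ in turn so that the cycle also adds $-\varepsilon[V_k]$ to $\delta_3$, $\varepsilon[U_k]$ to $\delta_2$ and $\varepsilon[U_k]/\lambda$ to $\delta_4$. The shifted inputs are the ones used from now on, while the base points are left unchanged. Take

$$\theta_4\in(-\tfrac14,-\tfrac18),\qquad\theta_3\in(-\tfrac18,\tfrac18),\qquad\theta_2\in(\tfrac18,\tfrac14),$$

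and consider the displacements

$$\delta_2=\varepsilon([wU]+\beta^{|wU|}\theta_2),\quad -\delta_3=\varepsilon([V]+\beta^{|V|}\theta_3),\quad \lambda\delta_4=\varepsilon([wU]+\beta^{|wU|}\theta_4). \tag{11}$$

The registers start at $\mathbf y(o)$ plus these displacements, with $U$ and $V$ empty. After the prescribed steps of cycles $k_1,\ldots,k_r$, equation (11) holds with $U=U_{k_1}\cdots U_{k_r}$ and $V=V_{k_1}\cdots V_{k_r}$. The values of words are bounded. So $\varepsilon$ can be fixed, independently of $w$, such that all shifts and displacements are smaller than $\rho/8$ and different inputs remain different.

**Lemma 3** *Let the registers undergo the prescribed steps of cycles $k_1,\ldots,k_r$ and then of the test edges. If $wU=V$, then on both test edges register $3-\sigma$ is strictly nearer to $m_e$ than register 3 when $m_e$ is presented. Otherwise it is strictly further on at least one of them.*

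*Proof.* Let $\delta_i$ be the displacements at the last visit to $o$. When the first $m_e$ is presented, registers 3 and 4 have displacements $\lambda^{s+1}\delta_3$ and $\lambda^{s+2}\delta_4$. When the second is presented, registers 3 and 2 have displacements $\lambda^{2s+4}\delta_3$ and $\lambda^{2s+4}\delta_2$. Each $m_e$ is the midpoint of the two base points. Thus register $3-\sigma$ is at least as near both times if and only if

$$\lambda\delta_4\le-\delta_3\le\delta_2,$$

and strictly nearer both times if the inequalities are strict. They are strict when $wU=V$, by (11). When $wU\ne V$, (7) shows that $\lambda\delta_4+\delta_3$ and $\delta_2+\delta_3$ both have the sign of $[wU]-[V]$, so one inequality fails. ∎

### 2.5 The remaining inputs and neurons

The *low inputs* are the sites other than $g$, the free inputs and the number 30. Let $M_0$ be their number and put $\kappa=2M_0+8$. The support $S_M$ consists of the low inputs together with

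- the *goal inputs* $g=g_0<g_1<\cdots<g_{\kappa-3}\le g+\rho/20$,
- the *high inputs* $110=\zeta_0<\cdots<\zeta_{\kappa+1}\le111$ and $131=\eta_0>\cdots>\eta_{\kappa-1}\ge130$,
- the number $-300$.

All are taken rational. A *stack* in an interval is a block of $6M+1$ consecutive neurons with strictly decreasing weights in that interval. The initial weights are listed below in the order of the chain. A weight given as a single number may be anywhere within $1/10$ of it.

1. Neuron 1 is at $-30$, the registers are as in Section 2.4, and neurons 5, 6, 7 are at 25, 29, 30.
2. Neurons $8,\ldots,\kappa$ have strictly increasing weights in $(120,121)$.
3. There follow a stack in $(100,101)$, a stack in $(c+\rho/4,c+\rho/2)$ for each site $c$, in decreasing order of $c$, and a stack in $(-101,-100)$. The last of these neurons is numbered $N_0$.
4. Neurons $N_0+1,\ldots,N_0+4=N$ are at $f_{131}^{-1}(-200)$, $156$, $f_{131}^{-1}(-300)$ and $-301$.

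The intervals of the stacks contain no inputs. The weights of neurons $1,\ldots,N_0$ rise up to neuron $\kappa$ and then fall. Neurons $N_0+1$ and $N_0+3$ are far below $-301$ when $\lambda$ is small. The numbers $N$ and $M$ depend only on $s$, and the word $w$ affects only the three registers. Confining the weights in items 2 and 3 to small disjoint rational intervals gives an open box $\mathcal B_w\subset\mathbb R^N$ of initial weights, computable from $w$.

## 3. A Proof of Undecidability

**Theorem 1** *For each integer $s\ge1$ there are $N$, $M$ and $\lambda_0>0$ such that, for every rational $\lambda\in(0,\lambda_0)$, the SOM (4) with $N$ neurons has a set $S_M$ of $M$ rational inputs with the following property. From any Turing machine one can compute a non-empty open box $\mathcal B\subset\mathbb R^N$ with rational corners such that:*

*a) if the machine halts, then from every $\mathbf X(0)\in\mathcal B$ some finite sequence of inputs leads to $D$, with no tie for winner;*

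*b) if it does not halt, then from no $\mathbf X(0)\in\mathcal B$ does any sequence of inputs lead to $D$, however ties are broken.*

*Consequently, for any $F$ with support $S_M$ and any rule for ties, no algorithm decides (3) for all $\mathbf X(0)\in\mathbb Q^N$.*

The undecidability thus depends neither on ties nor on exact values of the initial weights. The Theorem also limits the usual method of proof, in which a time $T$ is found by which $D$ can be reached.

**Corollary 1** *For this SOM there is no computable function $T$ on $\mathbb Q^N$ such that (3) implies $\pi_{\mathbf X(0)}(\tau_D\le T(\mathbf X(0)))>0$.*

Indeed, given such a function, halting could be decided by choosing a rational point of $\mathcal B$ and trying all input sequences of length $T$, with all resolutions of ties.

The Theorem is proved with $\mathcal B=\mathcal B_w$, where $w$ is the word of Lemma 1. Throughout, $\lambda$ is small in terms of the programme and its parameters, independently of $w$.

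Two elementary facts are used repeatedly. First, if $v$ is a nearest neuron to $\omega$ and $x_j\ne x_v$, then

$$x_j-\omega\ \text{ has the sign of }\ x_j-x_v. \tag{12}$$

Second, put $d_j=x_{j+1}-x_j$ and consider a step won by $v$. Since the winner is nearest and is contracted at least as strongly as its neighbours, $d_{v-1}$ and $d_v$ keep their signs if non-zero. The step adds $(1-\lambda)(x_{v+1}-\omega)$ to $d_{v+1}$, and by (12) this has the sign of $d_v$ when $d_v\ne0$. When $d_v=0$, neuron $v+1$ is also nearest, and a non-zero $d_{v+1}$ keeps its sign. The same holds on the other side, which gives the following.

**Sign rule.** *A non-zero $d_j$ can lose its sign only if $j=v+1$ and $d_v$ has the opposite sign, or $j=v-2$ and $d_{v-1}$ has the opposite sign.*

### 3.1 A solution gives an organising sequence

Suppose that (6) holds. Present the inputs prescribed for cycles $k_1,\ldots,k_r$, for the test edges and for $z_*$. After every step won by neuron 5, insert the input 30. This is won by neuron 7 and returns neuron 6 to a weight above 28.

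The winners are the prescribed ones, by induction. As long as they are, neurons $1,\ldots,\kappa$ remain increasing and the stacks do not move. All sites and their stacks lie within $5\lambda$ of 0. At the start of an edge, neuron $3-2\sigma$ is more than 9 from 0. The steps of the edge then go as follows.

- Neuron 3 is within $\rho/8$ of $b_z$ and wins it. Register $3+\sigma$ lands within $\rho/8$ of $a_z$. Register $3-\sigma$ lands between $9\lambda$ and $12\lambda$ from 0, beyond all the sites on its side.
- Register $3-\sigma$ is therefore nearest to $p_e$. It and its neighbours move to within $O(\lambda)$ of $p_e$.
- The input $q_e$ is about 1 or 2 further out. It is won each time by the outermost of these three, neuron $3-2\sigma$.
- On a test edge the two nearest neurons to $m_e$ are 3 and $3-\sigma$, and the latter wins by Lemma 3.
- Register $3+\sigma$ has not moved since it landed, and wins $a_z$. Neuron $3+2\sigma$ was more than $2.9$ from 0, and $|A_z|>2.9$, so it lands more than $5\lambda$ from 0.
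- Neuron $3+2\sigma$ therefore wins $l_e$, and ends about 10 from 0, as the next edge requires.

After the last step neuron 2 is within $\rho/8$ of $g$.

The chain is now organised by three sweeps. If an input is repeated, its winner does not change, and the winner and its neighbours converge to it without changing sides. In a sweep, each input of a monotone list is repeated until these three neurons are much closer to it than the spacing of the list. From the second input on, two of the three come from the previous input, while the new one arrives from the side on which the next input lies. The new neuron therefore wins the next input. In the sweeps below all other neurons are further away.

*First sweep.* Present $g_0,\ldots,g_{\kappa-3}$. Neuron 2 wins $g_0$, and neuron 3 is the highest of the three it gathers. The stack of $g$ is at least $\rho/5$ from every goal input. So $g_i$ is won by neuron $i+2$, and all of neurons $1,\ldots,\kappa$ end near $g$.

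*Removal of the defect.* Neurons $1,\ldots,N_0$ are now all below 101. Present 131 once. It is won by neuron $N_0+2$, which sends neuron $N_0+1$ close to $-200$ and neuron $N_0+3$ to within $\lambda/10$ of $-300$. Present $-300$ once. It is won by neuron $N_0+3$, and afterwards $x_{N_0}>x_{N_0+1}>\cdots>x_N$.

*Second sweep.* Present $\eta_0,\ldots,\eta_{\kappa-1}$. The highest neuron, $\kappa+1$, wins $\eta_0$, and neuron $\kappa$ is the lowest of the three it gathers. So $\eta_i$ is won by neuron $\kappa+1-i$, and neurons $1,\ldots,\kappa+2$ end above 129.

*Third sweep.* Present $\zeta_0,\ldots,\zeta_{\kappa+1}$. Neuron $\kappa+3$ wins $\zeta_0$ and draws neuron $\kappa+2$ from above. So $\zeta_i$ is won by neuron $\kappa+3-i$, and neuron $\kappa+4-i$ is left near $\zeta_i$. At the end $x_1>x_2>x_3$. Neurons $\kappa+5,\ldots,N_0$ have never moved, so the whole chain is strictly decreasing. This proves a).

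### 3.2 What no sequence of inputs can change

From now on the inputs and the resolution of ties are arbitrary. Call neurons $1,\ldots,\kappa$ *active*.

**Lemma 4** *As long as no goal input has been won by an active neuron:*

*a) each stack contains a neuron which has not moved;*

*b) active neurons are moved only by low and high inputs, and if a low input $\omega$ moves one, then the winner $v$ is active and $x_{v-1}<\omega<x_{v+1}$, the first inequality being omitted if $v=1$;*

*c) neurons $N_0+1$ and $N_0+2$ have not moved.*

*Proof.* First regard neurons $1,\ldots,N_0$ as a SOM on their own, with the input $-300$ omitted. By the sign rule there is always an index $k$ such that

$$d_j>0\ \text{ for }j<k,\qquad d_j<0\ \text{ for }j>k. \tag{13}$$

*The peak cannot advance far.* Call $j$ *rising* if $d_j\ge0$. Say that $\omega$ is *marked at $j$* once it has been presented while $j$ was rising and nearest to it. The claim is that every rising $j\ge\kappa$ satisfies $x_j\ge\omega$ for some $\omega$ marked at a neuron $\ge j-1$.

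Initially there is no such $j$. Suppose $j\ge\kappa$ is rising after a step with input $\omega$ and winner $v$. By (13) and the sign rule, either $j$ was rising before, or $v=j-1$ and $x_j$ decreases. So the claim persists if $x_j$ does not decrease. If it decreases, then $\omega<x_j$, and $x_v\le x_j$ by (12). If $v=j-1$, the winner is thus rising. Otherwise $j$ was rising, and either $v=j$ or $x_v=x_{j+1}=x_j$. In each case $\omega$ becomes marked at $j-1$ or $j$, and $x_j$ stays above $\omega$. This proves the claim.

When $\omega$ is marked at $j>\kappa$, (12) and (13) give $x_{j-1}<\omega$ with $j-1$ rising. By the claim a smaller input is marked at a neuron $\ge j-2$. Hence the $i$th smallest input is marked only at neurons $\le\kappa+2(i-1)$. Using the claim again, $x_{\kappa+2M}>\cdots>x_{N_0}$ at all times.

*Part a).* Number the last $4M+1$ neurons of a stack from 0 to $4M$. Their weights are always in decreasing order. Suppose number $j\ge1$ wins an input $\omega$ above the interval of the stack. By (12), number $j-1$ lies above $\omega$. It has therefore been moved by a larger input, whose winner had a number from $j-2$ to $j$. Hence the $i$th largest input above the interval is never won by a number greater than $2(i-1)$, and no such input moves number $2M$. The same holds for inputs below the interval, by symmetry.

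*Part b).* Let $P$ be this fixed neuron of the stack in $(100,101)$, and suppose that $x_\kappa\ge110$ so far. By (13), neurons $\kappa,\ldots,P-1$ lie above $x_P$, so they cannot win a low input or a goal input. A winner $v<\kappa$ of a low input $\omega$ has $x_v\le x_P<x_\kappa$. Thus $x_{v-1}<\omega<x_{v+1}$, by (12) and (13).

If $v>8$, neuron $v-1$ started above 120. It has therefore been moved by a smaller low input, won by a neuron from $v-2$ to $v$. Hence an active winner of the $i$th smallest low input has index at most $8+2(i-1)\le\kappa-2$. So neuron $\kappa$ is moved only by high inputs, and stays in $[110,131]$. This closes the induction.

*Part c).* Neuron $N_0$ never wins, since it lies below the fixed neuron of the last stack. Now restore the last four neurons and the input $-300$. By induction on time, $-300$ is always won by neuron $N$, which moves only itself and neuron $N-1$. Neurons $N_0+1$, $N_0+3$ and $N$ stay below $-300$, and win no other input. Neuron $N_0+2$, near 156, is further from every input than neuron $\kappa$. So the first $N_0$ neurons evolve as above, and neurons $N_0+1$ and $N_0+2$ never move. ∎

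### 3.3 The goal is reached only through the programme

An active neuron *enters* a site $c$ when it is moved by an input other than $c$ and ends the step within $\rho'$ of $c$. Neuron 3 is deemed to enter $b_o$ at time 0. A *firing* is a step at which an active neuron wins a site.

By Lemma 4a), a neuron which fires $c$ is within $\rho$ of $c$. Likewise, no active neuron can win a goal input before $g$ has been entered. Only steps up to and including the first entry to $g$ are considered below, so Lemma 4 applies.

The *history* of a neuron is the word formed by the inputs which have moved it, each win being written $s$ times. Each letter thus stands for one application of a map $f_\omega$. By Lemma 4b), active neurons receive site letters only at firings.

**Lemma 5** *If an active neuron is within $\rho'$ of a site $c$, the last $H$ letters of its history label a path of arcs ending at $c$. If the history has fewer than $H$ letters, the whole history labels such a path, the neuron is the owner of $c$, and the path starts at its component of $\mathbf y(o)$.*

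*Proof.* Let $x$ be the value of the neuron before a letter $\omega$. Suppose that $|f_\omega(x)-y|\le r$, where $y$ is a base point and $\rho\le r\le\lambda^2$. Active weights stay in $[-31,131]$, so $\omega=y+O(\lambda)$. If $y$ is near a location, then $\omega$ has that location and so labels an arc into $y$.

Otherwise $y=\lambda\gamma+O(\lambda^2)$ and $\omega$ is a site, with coordinate $\gamma'$ say. Then

$$x=\gamma-\gamma'+O(\lambda),\qquad|\gamma-\gamma'|<16.$$

But $x$ is an initial weight or is within $O(\lambda)$ of an input. As $|x|<20$, it is within $O(\lambda)$ of 0 or of a location. There are finitely many coordinates and locations, so for small $\lambda$ the number $\gamma-\gamma'$ is 0 or a location. By Lemma 2b), $\omega$ again labels an arc into $y$.

In both cases $x$ is within $2r/\lambda$ of the start of that arc, since $\omega$ was shifted by less than $\rho$. By (10) the argument can be repeated $H$ times. If it reaches time 0, the initial weight is within $\lambda^2$ of a base point. By Lemma 2 and the list of initial weights, this happens only for a register and its own component of $\mathbf y(o)$. ∎

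**Lemma 6** *The sites entered, $c_0,c_1,c_2,\ldots$, are $b_{z_0},a_{z_0},b_{z_1},a_{z_1},\ldots$ for a walk $o=z_0,z_1,\ldots$ in the graph of the programme. Each is entered by its owner, whose history at that moment is the one prescribed by the walk. The firings up to and including the entry to $c_k$ are exactly $c_0,\ldots,c_{k-1}$, each made by its owner, which has not moved between its entry and that firing.*

*Proof.* This holds for $k=0$. Assume it up to the entry to $c_k\ne g$, and suppose there is a further entry.

*Which sites can fire.* Consider a neuron about to fire a site $c$. If, since its last letter other than $c$, it has received $c$ at no more than one step, then it was within $\rho/\lambda^s=\rho'$ of $c$ after that letter (or at time 0, if there is no such letter). So either it entered $c$ and has since received no other letter, or its last two moves were both due to firings of $c$.

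Among the firings $c_0,\ldots,c_{k-1}$, two successive ones which move the same neuron are at different sites, since the graph has no cycle of length two. Also, consecutive owners are neighbours, so for $m\le k-2$ the neuron which made entry $m$ has since received $c_{m+1}$. The next firing is therefore at $c=c_k$ or $c=c_{k-1}$, and is made by the owner $i$ of $c$. It moves the owner of the other of these sites. Hence all firings up to the next entry are at the same site $c$.

*The next entry.* Let it be made by neuron $j$, at $c'$. The arcs into a site are labelled by sites. By Lemma 5 the entry thus occurs at a firing of $c$, and $c'$ follows $c$ in the programme. The winner stays near $c$, so $j$ is one of its neighbours. For $c'=b_{z'}$ and $c'=a_{z'}$ respectively, the history of $j$ ends with

$$\cdots\,a_{z^{--}}\;b_{z^-}^{*}\;p_{e^-}\,(m_{e^-})\;a_{z^-}\;b_z^{*}\;p_e\,(m_e)\;a_z, \tag{14}$$

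$$\cdots\,b_{z^-}\;a_{z^-}^{*}\;l_{e^-}\;b_z\;p_e^{\,s}\,q_e^{\,n_e}\,(m_e^{\,s})\;b_{z'}, \tag{15}$$

unless it is cut short by time 0. Here $z^{--},z^-,z,z'$ is a walk, $e^-=(z^-,z)$ and $e=(z,z')$. Bracketed letters occur only on test edges, and a star denotes a possibly empty run of loops. The starred letters differ from $c$, so they come from the firings $c_0,\ldots,c_{k-1}$, and each run has length at most $s$. The displayed words are therefore within the range of Lemma 5.

It follows that $|j-i|\le1$. If the history is cut short, $j$ is the owner of $c'$, which is a neighbour of $i$. Otherwise $j$ has received $a_{z^{--}}$ in (14) or $b_z$ in (15). That letter came from one of the firings $c_0,\ldots,c_{k-1}$, and its site has the same owner $i$ as $c$.

Consider the maximal run of consecutive firings of $c$ which ends at this entry. Its first firing was made by $i$, and so moved $j$. But in (14) and (15) the site letter preceding the last one, if any, is not $c$. The run thus consists of a single firing. Hence $c=c_k$, and it was fired once, by its owner, which had not moved since its entry.

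By Lemma 4b), the two neighbours of $i$ lie on opposite sides of $c$, and by construction $c'$ is on the side of its owner. So $j$ is that owner, and no other entry occurs at this step.

All firings have now been shown to be the prescribed ones, so the site letters in the history of $j$ are as prescribed. By (14) and (15), so are the letters between them, back to the previous entry of $j$. For a first entry the last statement of Lemma 5 gives the same conclusion back to time 0. This completes the induction. ∎

*Proof of Theorem 1b).* Suppose that some sequence leads from $\mathcal B_w$ to $D$. If $g$ were never entered, Lemma 4 would give $x_{N_0}>x_{N_0+1}$ and $x_{N_0+1}<x_{N_0+2}$ at all times. So $g$ is entered. The walk of Lemma 6 then goes round some cycles $k_1,\ldots,k_r$ and along the two test edges. Its last three entries are made by registers 4, 3 and 2, and up to these entries their histories are the prescribed ones.

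Let $e=(z,z')$ be either test edge. Neuron 3 receives $m_e$ at a step between the firings of $b_z$ and $a_z$. Register $3+\sigma$ does not move in that period, so the winner is $3-\sigma$. This step accounts for all $s$ letters $m_e$ in the prescribed history of register $3-\sigma$. Both registers therefore had their prescribed weights when $m_e$ was presented, and register $3-\sigma$ was at least as near to it as register 3.

As this holds on both test edges, Lemma 3 gives (6), and by Lemma 1 the machine halts. This proves b). Every finite sequence of inputs from $S_M$ has positive probability, so the last statement of the Theorem follows from the undecidability of the halting problem. ∎

## 4. Conclusion

For a one dimensional SOM with $W=1$, a constant gain close to one and a suitable fixed finite set of inputs, it is undecidable whether given initial weights can reach an organised configuration. There is also no computable bound on the number of inputs needed when they can. Sufficient conditions such as $N\le nW$ may be improved, but no computable condition on the map, the data and the initial weights can identify exactly the cases in which organisation is possible.

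The Theorem concerns organisation with positive probability from given initial weights, and its proof uses both the large gain and exact relations between the inputs. It makes no claim about small gains, or about deciding whether organisation has probability one.
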